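# A Complexity Perspective of Smoothed Sign Descent: The Convergent Solution Is PSPACE-Hard to Predict

Claude

*Autonomous unpublished manuscript*

## Abstract

For gradient descent on overparameterized regression, a mirror map identifies the convergent solution as the minimizer of a convex function. Wang and Klabjan (2024) gave an approximate description of this kind for smoothed sign descent, a memoryless form of ADAM, on block-diagonal data. We show that no efficiently computable description extends to general data unless P = PSPACE. It is PSPACE-hard to decide which of two nearly opposite interpolating solutions the algorithm selects. This holds for linear models and for diagonal linear networks of every depth and initialization scale. The hard data are exponentially close to block-diagonal data with orthogonal rows, and training is essentially complete by time one. For linear models the problem is PSPACE-complete, and its cost on well-conditioned data is governed by the stability constant $\varepsilon$: time polynomial in $1/\varepsilon$ suffices, and under the Exponential Time Hypothesis a power of $1/\varepsilon$ is necessary. The hardness carries over to full-batch ADAM on least squares with any fixed hyperparameters.

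## 1 Introduction

An overparameterized regression problem has many interpolating solutions, and the optimizer determines which one is learned. The mirror descent (MD) framework explains this choice for gradient descent (GD). On linear models and diagonal linear networks, the GD dynamics converge to the interpolating solution that minimizes an explicit Bregman divergence (Gunasekar et al., 2018; Woodworth et al., 2020). Such a characterization lets us find and study the solution without following the trajectory.

A comparable characterization has long been sought for adaptive methods such as ADAM (Kingma and Ba, 2015), which can select very different solutions (Wilson et al., 2017). The simplest such method is smoothed sign descent, which replaces each gradient component $g$ by $g/(|g|+\varepsilon)$. Wang and Klabjan (2024) ask whether its convergent solution can be characterized among all solutions. When every example has two features of its own, they show that the limit is an approximate KKT point of a Bregman divergence style function, with an error bound that depends on $\varepsilon$. Ghane et al. (2026) study a class of updates containing this one on linear models with general data, and leave the exact characterization of the limit open.

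In this work, we show that the obstacle is computational. Arbitrarily small perturbations of a block-diagonal design make smoothed sign descent evaluate a quantified Boolean formula and write the answer into the signs of 99% of the regression parameter. Ill-conditioning, nonconvexity, noise and large steps play no role, since the result already holds for the continuous-time dynamics on a convex quadratic with condition number $1+o(1)$.

The mechanism comes from the sign descent stage identified by Wang and Klabjan (2024), in which all coordinates advance at almost the same top speed. A coordinate that falls behind during this stage cannot catch up. Its lag therefore records the largest delay that the data have demanded of it so far. Small entries of the data matrix connect these lags into a network of running maxima, and such networks can perform any polynomial-space computation.

We make four contributions.

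- We prove that the convergent solution is PSPACE-hard to approximate for every depth and initialization scale, and that the problem is PSPACE-complete for linear models (Theorems 3.8 and 3.9).
- We show that for linear models on well-conditioned, normalized data the cost of prediction is polynomial in $1/\varepsilon$, and is not $\varepsilon^{-o(1)}$ under the Exponential Time Hypothesis (Theorem 3.9).
- We rule out efficiently computable implicit regularizers, even nonconvex ones that depend on the data and on $\varepsilon$, unless $\mathrm{PSPACE}=\mathrm{P}^{\mathrm{NP}}$ (Corollary 3.10).
- We extend the hardness to discrete-time ADAM with momentum (Corollary 3.11).

Section 2 discusses earlier work, Section 3 states the results, and Section 4 concludes. Complete proofs are in the appendices.

## 2 Related Work

The MD description of GD on diagonal networks (Woodworth et al., 2020) has been extended to commuting parameterizations (Li et al., 2022) and to stochastic gradients (Pesme et al., 2021). For sign-like updates, Wang and Klabjan (2024) and Jacobs et al. (2026) derive dual dynamics whose velocity is a nonlinear function of the gradient, so the usual KKT argument no longer determines the limit. Jacobs and Burkholz (2026) recover a mirror flow when the sign is smoothed by mini-batch noise. On linear models, smoothed sign descent is a case of dual space preconditioning (Maddison et al., 2021), for which Ghane et al. (2026) prove convergence and bound the distance to the GD solution. In separable linear classification, by contrast, convex programs do describe the limiting direction of ADAM (Zhang et al., 2024) and of smoothed sign descent with annealed $\varepsilon$ (Wang et al., 2026).

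Earlier negative results exclude particular forms of regularizer. Gunasekar et al. (2018) show that steepest descent need not minimize its own norm, even with infinitesimal steps. Razin and Cohen (2020) exclude norms in matrix factorization, and Vardi and Shamir (2021) exclude nontrivial data-independent regularizers for a ReLU neuron. These arguments leave room for data-dependent regularizers. The distance to the limit is always such a regularizer, so excluding them requires a computational restriction like ours.

Predicting the particular solution found by an algorithm is known to be PSPACE-complete for the Lemke–Howson method (Goldberg et al., 2013) and the simplex method (Fearnley and Savani, 2015). We take this viewpoint from that literature, along with the idea of letting a counter enumerate candidate solutions (Disser and Skutella, 2015). The closest result in learning is by Chatziafratis et al. (2019), who simulate polynomial space with online GD on a designed, repeating sequence of examples. We use one fixed loss that decreases monotonically, so the dynamics must generate their own clock. Our gates are built from the reflection map of Skorokhod (1961). Gamarnik and Katz (2010) use multidimensional reflection, with feedback, to prove undecidability of a stability problem.

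## 3 Complexity of Smoothed Sign Descent

### 3.1 Background

Let $\chi$ be a 3-CNF formula with $n$ variables and $m$ clauses. For even $n$, deciding the truth of
$$\forall z_n\,\exists z_{n-1}\cdots\forall z_2\,\exists z_1\ \chi(z)\tag{1}$$
is PSPACE-complete (Stockmeyer and Meyer, 1973). The Exponential Time Hypothesis (ETH) states that for some $c_0>0$, satisfiability of $\chi$ cannot be decided in time $2^{c_0n}\operatorname{poly}(m)$ (Impagliazzo and Paturi, 2001).

Our reductions pass through the following model. For a continuous function $u$, let
$$\mathcal M[u](\tau):=\max\Big\{0,\ \max_{0\le\tau'\le\tau}u(\tau')\Big\}.$$

**Definition 3.1 (Network).** A network has nodes $i=1,\dots,M$ with levels $\ell(i)\in\{1,\dots,d\}$. The *input* and *slack* of node $i$ are the affine functions
$$u_i(\tau,x)=p_i+q_i\tau+\sum_{j:\,\ell(j)<\ell(i)}A_{ij}x_j,\qquad e_i(\tau,x)=x_i-u_i(\tau,x),$$
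with integer coefficients and $p_i\le0$. The *run* $x(\tau)$ is defined level by level by $x_i=\mathcal M[u_i(\cdot,x(\cdot))]$.

**Definition 3.2 (Output).** A network with five distinguished nodes $i_+,i_-,j_+,j_-,j_0$ *outputs* $\sigma\in\{\pm1\}$ at time $T$ if both of the following hold.

1. As affine functions, $u_{i_\pm}=-1-2(\tau-T)-2e_{j_\pm}-2e_{j_0}$.
2. Along the run, $x_{i_\sigma}(T)=1$, and $u_{i_{-\sigma}}\le-1$ on $[0,T]$.

The first condition gives the identity
$$x_{i_+}-x_{i_-}=e_{i_+}-e_{i_-}-2e_{j_+}+2e_{j_-}=:\sum_i\mu_ie_i.\tag{2}$$

### 3.2 Problem Setup

Fix a depth $H\in\{1,2,\dots\}$ and an initialization scale $\alpha>0$. Let $\psi(w)=w$ if $H=1$ and $\psi(w)=|w|^H$ otherwise. For $X\in\mathbb R^{N\times D}$, $y\in\mathbb R^N$ and $w=(w^+,w^-)\in\mathbb R^{2D}$, set
$$\beta=\psi(w^+)-\psi(w^-),\qquad r=y-X\beta,\qquad L(w)=\tfrac12\|r\|_2^2.$$
Scalar functions act element-wise. We call $f:=X^\top r=-\nabla_\beta L$ the *force*. With $\varphi(g):=g/(|g|+\varepsilon)$ and $\varepsilon>0$, smoothed sign descent is
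$$w'(t)=-\varphi(\nabla L(w(t))),\qquad w(0)=\alpha\mathbf 1.\tag{3}$$
The right-hand side is bounded and locally Lipschitz, so there is a unique global solution. For $H\ge2$ its weights stay positive.

The case $H=1$ is the linear model, with $\beta'=2\varphi(f)$ and $\beta(0)=0$. The case $H=2$ is the model of Wang and Klabjan (2024), whose factor $1/4$ in the loss amounts to doubling $\varepsilon$. We write $\beta^\infty:=\lim_{t\to\infty}\beta(t)$ and consider the following problem.

> **LIMIT.** The input is a rational triple $I=(X,y,\varepsilon)$ of bit length $|I|$. It is promised that $X$ has full row rank, $\beta^\infty$ exists, and $|\beta^\infty_D|\ge1/2$. Determine the sign of $\beta^\infty_D$.

We ask two questions:

1. Can any efficiently computable principle identify the convergent solution?
2. How does the cost of identifying it depend on $\varepsilon$?

To treat ADAM in the same proof, we allow a small relative error in (3).

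**Definition 3.3.** An *$\omega$-trajectory* is a locally Lipschitz path with $w(0)=\alpha\mathbf 1$ such that
$$\|w'+\varphi(\nabla L(w))\|_\infty\le\omega\,\|\varphi(\nabla L(w))\|_\infty$$
for almost every $t$ before $\|w\|_\infty$ first reaches $\alpha+3$.

### 3.3 Main Results

We first show that small networks evaluate formulas. The proof is in Appendix A.

**Proposition 3.4.** Let $T=2^{n+1}(m+n+1)$. Each of the following networks has coefficients of size $O(T^2)$, has an output at time $T$, and can be constructed in time polynomial in the stated bound on its number of nodes.

(a) For even $n$, a network with $O(n+m)$ nodes and $O(n)$ levels whose output is $+1$ exactly when (1) is true.

(b) For any $1\le k\le n$, a network with $O(k2^{n/k}+n+m)$ nodes and $O(k)$ levels whose output is $+1$ exactly when $\chi$ is unsatisfiable.

Next, we turn a network with output $\sigma$ into a dataset, without knowing $\sigma$. Let $N=100(M+1)$ and $D=2N$, and write $\beta=(a_0,b_0,\dots,a_{N-1},b_{N-1})$. Let $R$ be any integer bounding $N$, $T$ and the absolute values of the coefficients. For a large integer $C_0=C_0(H,\alpha)$, set
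$$s=R^{-C_0d},\qquad\delta_i=s^{2\ell(i)+2},\qquad\delta=s^{2d+2},\qquad\omega=\delta^4,\qquad\varepsilon_0=\omega^{H+1}.\tag{4}$$
Let $\hat x_i=(b_i-a_i)/\delta_i$ for $1\le i\le M$, and let $Z=\sum_{i>M}(a_i+b_i)$. We define $(X,y)$ through its residuals, which are affine in $\beta$:
$$
\begin{aligned}
r_0&=2-a_0+b_0-s\sum_{i=1}^Mb_i,\\
r_i&=\delta_i\,e_i(a_0/s,\hat x)-\frac{\delta^3\mu_i}{\delta_i}Z&&(1\le i\le M),\\
r_i&=b_i-a_i&&(M<i<N).
\end{aligned}\tag{5}
$$
We have $\delta_ie_i=b_i-a_i-\delta_iu_i$, and $\delta_i/\delta_j\le s^2$ when $\ell(j)<\ell(i)$. Hence every entry of $(X,y)$ is within $s$ of the corresponding entry of
$$X_0=I_N\otimes(1,\,-1),\qquad y_0=(2,0,\dots,0)^\top.$$
The rows of $X_0$ are orthogonal and have equal norms. The matrix $X_0^\top X_0$ is block-diagonal with rank-one $2\times2$ blocks, as in Wang and Klabjan (2024). Two solutions of $X_0\beta=y_0$ are
$$\beta^{\pm}=(1,-1,\ \underbrace{1,\dots,1}_{2M},\ \underbrace{\pm1,\dots,\pm1}_{0.99D}).$$

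Below, $c$ and $C$ denote positive constants depending only on $H$ and $\alpha$, and $K$ denotes a quantity bounded by $R^{Cd}$. Their values may change between occurrences, and the bounds do not depend on $C_0$. We choose $C_0$ last, so that $s$ is sufficiently small and every $K$ that occurs is at most $s^{-1/6}$.

#### 3.3.1 Three Stages

In this section, $w$ is any $\omega$-trajectory on the data (5) with $0<\varepsilon\le\varepsilon_0$. The proofs are in Appendix B.

No weight moves faster than $1+\omega$. Let $\overline w(t)=\alpha+(1+\omega)t$. Let $\underline w(t)=\alpha-(1+\omega)t$ if $H=1$, and let it be the positive part of this expression otherwise. A coordinate that always moves at top speed follows
$$F(t):=\psi(\overline w(t))-\psi(\underline w(t)).$$
We have $F(0)=0$, $F(1)\ge1$ and $c\le F'\le C$ on $[0,1]$. Define $T_1<T_2<1$ by $F(T_1)=sT$ and $F(T_2)=1-\sqrt s$. The network time and the rescaled lags are
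$$\tau(t):=F(t)/s,\qquad\xi_i(t):=(F(t)-a_i(t))/\delta_i\quad(1\le i\le M).$$

**Proposition 3.5 (Computation stage).** For $t\in[0,T_1]$ and every node $i$, we have $|\xi_i(t)-x_i(\tau(t))|\le Ks$.

The large residual $r_0$ pushes $b_1,\dots,b_M$ with a force that is small but far above $\varepsilon$, so they move at top speed. Each $a_i$ chases $b_i-\delta_iu_i$. It slows down when $u_i$ reaches a new maximum, and it cannot recover the lost ground when $u_i$ decreases. The decreasing scales $\delta_i$ prevent higher levels from disturbing lower ones.

**Proposition 3.6 (Transmission stage).** For $t\in[T_1,T_2]$, we have $\sigma(\xi_{i_+}-\xi_{i_-})\ge c$. Moreover, $\|\beta(t)-F(t)\beta^\sigma\|_\infty\le Ks$ on $[0,T_2]$.

After $T_1$, the answer is stored in a tiny difference between two lags. By (2), this difference exerts a force on the coordinates in $Z$. The update responds to the sign of that force, so these coordinates travel a distance close to one in direction $\sigma$.

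**Proposition 3.7 (Convergence stage).** The weights converge, $X\beta^\infty=y$, and $\|\beta(t)-\beta^\sigma\|_\infty\le s^{1/3}$ for all $t\ge T_2$.

#### 3.3.2 Hardness of Characterizing the Convergent Solution

The three stages give the main theorem. The proofs for this section are in Appendix C.

**Theorem 3.8.** Fix $H\ge1$ and $\alpha>0$. There is a polynomial-time algorithm that maps a formula (1) to rational $X\in\mathbb Q^{N\times2N}$, $y\in\mathbb Q^N$ and $\varepsilon_0>0$ with the following properties.

1. Every entry of $(X,y)$ is within $2^{-N}$ of $(X_0,y_0)$, and all $N$ singular values of $X$ are within $2^{-N}$ of $\sqrt2$.
2. For every $\varepsilon\in(0,\varepsilon_0]$, the dynamics (3) converge to an interpolating solution, and
$$\|\beta(t)-\beta^\sigma\|_\infty\le2^{-N}\quad\text{for all }t\ge1,$$
where $\sigma=+1$ if the formula is true and $\sigma=-1$ otherwise.

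In particular, LIMIT is PSPACE-hard.

The cosine of the angle between $\beta^+$ and $\beta^-$ is $-0.98$, so even the rough direction of the solution is hard to predict. Multiplying $(X,y)$ by $\lambda$ is equivalent to dividing $\varepsilon$ by $\lambda^2$, so LIMIT is also hard for every fixed $\varepsilon$. The relevant quantity is the size of $\varepsilon$ relative to the gradients, and the next theorem quantifies its effect.

**Theorem 3.9 (Role of the stability constant).**

(a) Let $H=1$ and let $X$ have full row rank. Let an integer $B\ge2$ bound $D$, $\|X\|_2$, $\|X^\dagger\|_2$, $\|y\|_2$, $\varepsilon$ and $1/\varepsilon$. Then $\beta^\infty$ exists and can be computed to accuracy $1/B$ in time $\operatorname{poly}(|I|,B)$ and space $\operatorname{poly}(|I|,\log B)$. Consequently, LIMIT is PSPACE-complete for $H=1$.

(b) Assume ETH, and fix $H\ge1$ and $\alpha>0$. For every $p\ge1$ there is $\vartheta>0$ such that LIMIT cannot be solved in time $O(|I|^p\varepsilon^{-\vartheta})$, even on inputs with $\varepsilon\le1$ and $\|X\|_2,\|X^\dagger\|_2,\|y\|_2\le3$.

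The algorithm in (a) simply runs the optimizer with a small step. Part (b) shows that no other method replaces the resulting power of $1/\varepsilon$ by $\varepsilon^{-o(1)}$.

**Corollary 3.10 (No computable regularizer).** Fix $H$ and $\alpha$. Suppose that there are a polynomial $p$ and functions $\mathcal R_I:[-2,2]^D\to\mathbb R$, indexed by the inputs $I=(X,y,\varepsilon)$, with the following properties.

1. $\mathcal R_I$ is $2^{p(|I|)}$-Lipschitz. It can be evaluated at a rational point to accuracy $2^{-k}$ in time polynomial in $|I|$, $k$ and the length of the point.
2. Whenever $\beta^\infty$ exists and lies in $\mathcal P=\{\beta\in[-2,2]^D:X\beta=y\}$, every $2^{-p(|I|)}$-approximate minimizer of $\mathcal R_I$ over $\mathcal P$ is within $\ell_\infty$ distance $1/2$ of $\beta^\infty$.

Then $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$. If the functions $\mathcal R_I$ are convex, then $\mathrm{PSPACE}=\mathrm P$.

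For GD, both properties hold with $\|\beta\|_2^2$ when $H=1$, and with the potential of Woodworth et al. (2020) when $H=2$ and $\alpha$ is rational.

**Extension to ADAM.** Fix decay rates $\rho_1,\rho_2\in[0,1)$, and allow the constants, including $C_0$, to depend on them. With $g_k=\nabla L(w_k)$, full-batch ADAM with bias correction is
$$w_{k+1}=w_k-\eta\frac{\hat m_k}{\sqrt{\hat v_k}+\varepsilon},\qquad\hat m_k=\frac{\sum_{j=0}^k\rho_1^{k-j}g_j}{\sum_{j=0}^k\rho_1^{k-j}},\qquad\hat v_k=\frac{\sum_{j=0}^k\rho_2^{k-j}g_j^2}{\sum_{j=0}^k\rho_2^{k-j}}.$$
The choice $\rho_1=\rho_2=0$ gives discrete smoothed sign descent.

**Corollary 3.11.**

(a) Theorem 3.8 holds for ADAM with any step size $0<\eta\le\varepsilon^3$, where $t=k\eta$.

(b) Fix any $\eta,\varepsilon>0$, and run ADAM from zero on $\frac12\|X\beta-y\|_2^2$ as a function of $\beta$. It is PSPACE-hard to determine the sign of the last coordinate of the limit. This holds even when $X$ has condition number at most $1.01$ and the iterates are promised to converge to an interpolating solution.

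## 4 Conclusion

We have shown that the solution selected by smoothed sign descent, and by ADAM, can encode an arbitrary polynomial-space computation on nearly orthogonal data. For linear models, the stability constant determines the cost of predicting that solution up to a polynomial.

These are worst-case results. They do not conflict with the theorem of Wang and Klabjan (2024), which requires exact block structure and labels that are large relative to $\alpha$. They show that a tractable theory of this implicit bias must use a restriction such as exact structure, randomness, or a lower bound on $\varepsilon$. For $H\ge2$ we prove only lower bounds, and membership in PSPACE remains open.

## A Proof of Proposition 3.4

**Notation.** A *signal* is an integer linear combination of $\tau$ and nodes already built, viewed as a function on $[0,T]$ along the run. Adding a node with input $u$ makes $\mathcal M[u]$ a signal. For a signal $u$, one new node therefore gives its reflection at zero,
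$$\Gamma[u]:=u+\mathcal M[-u].$$
This function starts at zero and has the slope of $u$, except that it stays at zero when it is zero and $u$ is decreasing.

*Cell* $j$ is the interval $[j,j+1]$. The *pulse* $\pi_j$ rises from $0$ to $1$ on cell $j$, falls to $0$ on cell $j+1$, and vanishes elsewhere. Let $\Pi_h=2^{h+1}(m+n+1)$ for $0\le h\le n$, so $T=\Pi_n$. We divide $[0,T]$ into $2^n$ *slots* of length $\Pi_0$. The slot with index $\sum_{h=1}^nz_h2^{h-1}$ represents the assignment $z$.

**Step 1. Build clocks.** For a period $\Pi$ and $0\le j\le\Pi$, let $S_{\Pi,j}$ start at zero and have slope one on the first $j$ cells of each period and slope zero on the others. Then
$$S_{T,1}=\tau-\mathcal M[\tau-1],\qquad S_{\Pi,j}=\tau-\mathcal M[\tau-jS_{\Pi,1}].\tag{6}$$
The second identity is trivial for $j=0$. For $j\ge1$, the function $\tau-jS_{\Pi,1}$ drops by $j-1$ in the first cell of a period and then rises with slope one. It regains its previous maximum exactly $j$ cells into the period, which proves the identity.

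For $0\le j<\Pi$, the signal $E_{\Pi,j}:=S_{\Pi,j+1}-S_{\Pi,j}$ has slope one on the cells congruent to $j$ modulo $\Pi$, and slope zero elsewhere. If $\Pi'$ divides $\Pi$, then
$$S_{\Pi',1}=\sum_{0\le j<\Pi/\Pi'}E_{\Pi,j\Pi'}.$$
Given $S_{\Pi_h,1}$, a single level of at most $2^{\kappa+1}$ nodes thus produces $S_{\Pi_{h'},1}$ for all $\max\{0,h-\kappa\}\le h'<h$. We start from $S_{T,1}$ and repeat, taking $\kappa=1$ for (a) and $\kappa=\lceil n/k\rceil$ for (b). This takes at most $n$ and $k$ levels, respectively. By (6), one more level of $O(n+m)$ nodes provides all signals $S$ and $E$ used below.

**Step 2. Evaluate clauses.** Represent the literal $\neg z_h$ by $S_{\Pi_h,\Pi_{h-1}}$ and the literal $z_h$ by $\tau-S_{\Pi_h,\Pi_{h-1}}$. In each slot, the slope is the truth value of the literal. For clause $j\in\{0,\dots,m-1\}$, let $\Lambda_j$ be the sum of its literal signals, and set
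$$V_j=\Gamma[2E_{\Pi_0,2j}-\tau-\Lambda_j].$$
In a slot where $\nu$ of its literals are true, the argument has slope $1-\nu$ on the cell at offset $2j$ and slope $-1-\nu$ on the other cells. Hence $V_j$ has a pulse at offset $2j$ in each slot that violates the clause, and vanishes elsewhere.

**Step 3. Build a gate with memory.** Let $U$ be a sum of non-overlapping pulses. Let $E$ have slope one on the cells in a set $J$ and slope zero elsewhere. Assume that the intervals $[j,j+2]$, $j\in J$, overlap neither one another nor the pulses of $U$, except at endpoints. Define
$$Q=\Gamma[-U-E],\qquad\operatorname{NOR}(U,E)=\Gamma[Q+2E-\tau].$$
By induction over cells, $Q\in\{0,1\}$ at integer times. It equals $0$ after the rising cell of a pulse or a cell of $J$, equals $1$ after the falling cell of a pulse, and is constant on all other cells. Thus, for $j\in J$, we have $Q(j)=1$ exactly when $U$ has had a pulse since the previous element of $J$, or since time zero if there is none.

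The function $Q+2E-\tau$ has slope $1-Q(j)$ on cell $j\in J$, slope $-1$ on cell $j+1$, and nonpositive slope elsewhere. It follows that
$$\operatorname{NOR}(U,E)=\sum_{j\in J}(1-Q(j))\,\pi_j.$$

**Step 4. Evaluate the formula.** The signal $U_0=\operatorname{NOR}(\sum_jV_j,E_{\Pi_0,2m})$ has a pulse at offset $2m$ in exactly the satisfying slots. For (a), set
$$U_h=\operatorname{NOR}\big(U_{h-1},\,E_{\Pi_h,\ \Pi_h-\Pi_0+2(m+h)}\big),\qquad h=1,\dots,n.$$
The offset within a slot increases by two at each gate, so Step 3 applies. The signal $U_h$ has a pulse in a period of length $\Pi_h$ exactly when $U_{h-1}$ has none in either half. Gate $h$ therefore applies $\neg\exists z_h$, and two consecutive gates apply $\forall\exists$. Hence $o_+:=U_n$ equals $\pi_{T-2}$ if (1) is true and vanishes otherwise.

For (b), we instead take $o_+:=\operatorname{NOR}(U_0,E_{T,T-2})$. It equals $\pi_{T-2}$ if $\chi$ is unsatisfiable and vanishes otherwise.

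**Step 5. Add the distinguished nodes.** Let $o_-=E_{T,T-2}-E_{T,T-1}-o_+$, which equals $\pi_{T-2}-o_+$ along the run. Add five nodes with inputs
$$u_{j_\pm}=o_\pm-1,\qquad u_{j_0}=\tau-T+1,\qquad u_{i_\pm}=2o_\pm-1-2x_{j_\pm}-2x_{j_0}.$$
Substituting $x_j=e_j+u_j$ gives the first condition of Definition 3.2. Along the run, $x_{j_\pm}=0$ and $x_{j_0}=\max\{0,\tau-T+1\}$ on $[0,T]$, which gives the second.

All constant terms are nonpositive. In the form (6), each $S$ has coefficient $\ell_1$ norm at most $2$, so the inputs in Step 1 have norm $O(T^2)$. Each clause and each gate increases the norm by $O(1)$. The stated bounds follow. ∎

## B Proof of Results in Section 3.3.1

**Notation.** Differential inequalities hold almost everywhere, and $f(a)$ is the force on coordinate $a$. For one coordinate $\beta_j$, with force $f$ and weights $w^\pm$, Definition 3.3 gives
$$(w^\pm)'=\pm\varphi(\psi'(w^\pm)f)+\text{an error of size at most }\omega.\tag{7}$$
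On $[0,1]$ we have $\|w\|_\infty\le\alpha+2$, so (7) holds throughout that interval.

The *deficit* of $\beta_j$ is $Y=F-\beta_j$. Exchanging $w^+$ and $w^-$ shows that the next lemma also applies to $-\beta_j$, with force $-f$. Let $c_*=\psi(\alpha)-\psi(\alpha/2)$.

**Lemma B.1.** On $[0,1]$, we have $Y\ge0$ and $|Y'|\le C$, and the following hold.

(a) If $Y\le c_*$ on $[0,t]$, then $w^+(t)\ge\alpha/2$. If also $f(t)\ge\omega$, then $Y'(t)\le C(Y(t)+\omega)$.

(b) If $f(t)\le0$, then $Y'(t)\ge c$.

(c) If $t\le\alpha/4$, then $Y'(t)\ge-CY(t)$.

(d) If $t_0\le\alpha/4$ and $t\ge t_0$, then $Y(t_0)\le C(Y(t)+\omega)$.

*Proof.* Write $Y=Y^++Y^-$, where $Y^+=\psi(\overline w)-\psi(w^+)$ and $Y^-=\psi(w^-)-\psi(\underline w)$. The speed limit gives $Y^\pm\ge0$ and $|Y'|\le C$. It also gives $|w^+|\le\overline w$, so
$$(Y^+)'\ge(1+\omega)\big(\psi'(\overline w)-|\psi'(w^+)|\big)\ge0.\tag{8}$$

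(a) The bound $Y^+\le c_*$ gives $\psi(w^+)\ge\psi(\alpha/2)$, and continuity gives $w^+\ge\alpha/2$. Suppose that $f\ge\omega$. Since $\varepsilon\le\omega^{H+1}$, we have $|\varphi(\psi'(w)f)|\ge1-\omega$ whenever $H=1$ or $|w|\ge\omega$. Thus $(w^+)'\ge1-2\omega$, and
$$(Y^+)'\le\psi'(\overline w)-\psi'(w^+)+C\omega\le C(Y^++\omega).$$
It remains to show that $(Y^-)'\le C\omega$. For $H=1$ this follows from $(w^-)'\le-1+2\omega$. For $H\ge2$, we use $\underline w\le|w^-|$ to get
$$(Y^-)'\le H|w^-|^{H-1}\big(|w^-|'+1+\omega\big).$$
If $|w^-|\ge\omega$, the last factor is at most $3\omega$. Otherwise $|w^-|^{H-1}\le\omega$ and the last factor is bounded.

(b) By (7), $\beta_j'=\sum_\pm\psi'(w^\pm)\varphi(\psi'(w^\pm)f)+O(\omega)$. Both terms in the sum are nonpositive, so $Y'\ge F'-C\omega\ge c$.

(c) For $t\le\alpha/4$, the numbers $w^\pm,\overline w,\underline w$ lie in $[\alpha/2,3\alpha/2]$. Hence $(Y^-)'\ge-(1+\omega)(\psi'(w^-)-\psi'(\underline w))\ge-CY^-$. Adding (8) proves the claim.

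(d) Let $l^+=\overline w-w^+$ and $l^-=w^--\underline w$. On $[0,t_0]$, we have $cl^\pm\le Y^\pm\le Cl^\pm$ and
$$(l^\pm)'=1-\varphi(\psi'(w^\pm)f)+O(\omega).$$
The quantity $1-\varphi(g)$ equals $\varepsilon/(g+\varepsilon)$ for $g\ge0$ and lies in $[1,2]$ for $g\le0$. Since $c\le\psi'(w^\pm)\le C$, we get $(l^-)'\le C((l^+)'+\omega)$. Integrating gives $Y(t_0)\le C(Y^+(t_0)+\omega)$, and (8) gives $Y^+(t_0)\le Y^+(t)\le Y(t)$. ∎

Applying $Y\ge0$ to both signs gives $\|\beta(t)\|_\infty\le F(t)$. We now evaluate the network functions along the true dynamics:
$$\tilde u_i(t)=u_i(\tau(t),\xi(t)),\qquad\tilde e_i=\xi_i-\tilde u_i,\qquad\bar u_i=\mathcal M[\tilde u_i].$$

**Lemma B.2.** On $[0,T_2]$, the deficits of $a_0,-b_0,b_1,\dots,b_M$ are at most $C\omega$, and every node $i$ satisfies
$$r_i=\delta_i(\tilde e_i+O(K\delta)),\tag{9}$$
$$\tilde e_i\ge-s,\tag{10}$$
$$\xi_i+s\le(\bar u_i+2s)e^{Ct},\tag{11}$$
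$$0\le\xi_i\le K(1+\tau).\tag{12}$$

*Proof.* Let $t_*\le T_2$ be maximal such that $\xi_i\le s^{-2}$ on $[0,t_*]$ for all $i$. We prove the claims on $[0,t_*]$. Since $\tau\le1/s$, (12) then gives $\xi_i(t_*)<s^{-2}$, which forces $t_*=T_2$.

**Step 1. Control the forces.** From (5), with $i$ and $k$ ranging over the nodes,
$$f(a_i)=r_i-\sum_{k:\,\ell(k)>\ell(i)}A_{ki}\frac{\delta_k}{\delta_i}r_k,\qquad f(b_i)=sr_0-f(a_i),$$
$$f(a_0)=r_0+\sum_i\frac{q_i\delta_i}{s}r_i,\qquad f(b_0)=-r_0.$$
Consider the maximal initial subinterval of $[0,t_*]$ on which the deficits of $a_0,-b_0,b_1,\dots,b_M$ are at most $\delta^3$. On it, $a_0/s=\tau+O(\delta^2)$ and $\hat x_i=\xi_i+O(\delta^2)$. Together with $|Z|\le D$ and $\delta^3/\delta_i^2\le\delta$, this gives (9).

In particular, $|r_i|\le K\delta_is^{-2}\le Ks^2$. Since $\delta_k/\delta_i\le s^2$ in the sum for $f(a_i)$, we obtain
$$f(a_i)=\delta_i\big(\tilde e_i+O(Ks^2)\big),\qquad|f(a_i)|\le Ks^2.\tag{13}$$
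Also, $r_0\ge2-2F(t)-sM\ge\sqrt s$. Therefore $f(a_0)$, $-f(b_0)$ and $f(b_1),\dots,f(b_M)$ are all at least $s^{3/2}/2\ge\omega$. By Lemma B.1(a) and Grönwall's inequality, the corresponding deficits are at most $C\omega<\delta^3$. The subinterval is thus all of $[0,t_*]$.

**Step 2. Bound the slacks from below.** We have $\tau'\le C/s$ and $|\xi_j'|\le C/\delta_j$. Since $u_i$ involves only lower levels and $\delta_i\le s^4$, it follows that $|\tilde u_i'|\le Ks^2/\delta_i$.

When $\tilde e_i<-s$, (13) gives $f(a_i)\le0$. Lemma B.1(b) then gives $\xi_i'\ge c/\delta_i$, and so $\tilde e_i'>0$. Since $\tilde e_i(0)=-p_i\ge0$, this proves (10).

**Step 3. Bound the lags from above.** The deficit of $a_i$ is $\delta_i\xi_i\le s^2\le c_*$. When $\tilde e_i\ge s$, (13) gives $f(a_i)\ge\delta_is/2\ge\omega$, so $\xi_i'\le C(\xi_i+s)$ by Lemma B.1(a).

Fix $t$, and let $t'$ be the last time in $[0,t]$ with $\xi_i(t')\le\bar u_i(t)+s$. It exists because $\xi_i(0)=0$. On $(t',t]$ we have $\tilde e_i\ge s$, so Grönwall's inequality gives (11).

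Finally, $\tau$ is increasing and each input has at most $R+2$ coefficients, each of size at most $R$. Induction on the level in (11) gives $\xi_i\le(CR^2)^{\ell(i)}(1+\tau)$, which is (12). ∎

### B.1 Proof of Proposition 3.5

We have $T_1\le CsT\le\alpha/4$. For $t'\le t\le T_1$, Lemma B.1(c) and (10) give
$$\xi_i(t)\ge e^{-Ct}\xi_i(t')\ge e^{-Ct}(\tilde u_i(t')-s).$$
Since also $\xi_i\ge0$, we get $\xi_i(t)\ge e^{-Ct}(\bar u_i(t)-s)$. On $[0,T_1]$ we have $\tau\le T$, so $\bar u_i\le K$ by (12). Combining these bounds with (11) yields $|\xi_i-\bar u_i|\le Ks$.

The operator $\mathcal M$ is $1$-Lipschitz in the supremum norm and commutes with the increasing time change $\tau$. Let $\Delta_\ell$ be the largest value of $|\xi_i(t)-x_i(\tau(t))|$ over $t\le T_1$ and $\ell(i)\le\ell$, with $\Delta_0=0$. Then $\Delta_\ell\le Ks+R^2\Delta_{\ell-1}$. Hence $\Delta_d\le Ks$ for a larger $K$. ∎

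### B.2 Proof of Proposition 3.6

**Step 1. Show that the answer persists.** On $[0,T_1]$, Proposition 3.5 and Definition 3.2 give $\tilde u_{i_{-\sigma}}\le-1+Ks$. On $[T_1,T_2]$ we have $\tau\ge T$, so the first condition of Definition 3.2 and (10) give $\tilde u_{i_{-\sigma}}\le-1+4s$. Thus $\bar u_{i_{-\sigma}}=0$, and (11) gives $\xi_{i_{-\sigma}}\le Cs$ on $[0,T_2]$.

On the other hand, $\xi_{i_\sigma}(T_1)\ge1-Ks$. Lemma B.1(d) and $\omega/\delta_{i_\sigma}\le\delta^3$ give $\xi_{i_\sigma}\ge c$ on $[T_1,T_2]$. This proves the first claim.

**Step 2. Follow the coordinates in $Z$.** Fix $i>M$. By (5), (9) and (2),
$$f(a_i)=r_i+\delta^3\theta,\qquad f(b_i)=-r_i+\delta^3\theta,\qquad\theta:=\sum_{k=1}^M\frac{\mu_kr_k}{\delta_k}=\xi_{i_+}-\xi_{i_-}+O(K\delta).$$
Let $Y_a$ and $Y_b$ be the deficits of $\sigma a_i$ and $\sigma b_i$. Then $\sigma r_i=Y_a-Y_b$. On $[T_1,T_2]$, any of the two coordinates that attains $Y_*:=\max\{Y_a,Y_b\}$ therefore has force at least $c\delta^3\ge\omega$ in direction $\sigma$.

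Almost everywhere, $Y_*'$ equals the derivative of a deficit attaining the maximum. On $[0,T_1]$ we have $Y_*\le2F\le2sT$. Afterwards, Lemma B.1(a) gives $Y_*'\le C(Y_*+\omega)$ as long as $Y_*\le c_*$. By Grönwall's inequality and continuity, $Y_*\le Ks$ on $[0,T_2]$.

The deficits of $a_0$, $-b_0$, and $a_i,b_i$ for $1\le i\le M$ are at most $s^2$ by Lemma B.2. This proves the second claim. ∎

### B.3 Proof of Proposition 3.7

Proposition 3.6 gives $\|\beta(T_2)-\beta^\sigma\|_\infty\le2\sqrt s$. Since $X_0\beta^\sigma=y_0$, it follows that $\|r(T_2)\|_2\le K\sqrt s$. By Proposition 3.6 and Lemma B.1(a), each coordinate has a weight of at least $\alpha/2$ at time $T_2$.

Consider the maximal interval starting at $T_2$ on which $\|w(t)-w(T_2)\|_\infty<\min\{\alpha/4,1/2\}$. Definition 3.3 applies there. Let $G=\|\nabla L(w)\|_\infty$. The singular values of $X$ are within $Ks$ of $\sqrt2$, so
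$$G\ge c\|X^\top r\|_\infty\ge c\|r\|_2/\sqrt D.$$
Moreover,
$$L'\le-(1-2D\omega)\,G\varphi(G)\le-\tfrac12G\varphi(G).$$
Since $L'=\|r\|_2\|r\|_2'$, and $w'=0$ when $r=0$, we obtain
$$\|w'\|_\infty\le2\varphi(G)\le-C\sqrt D\,\|r\|_2'.$$
The length of the path on this interval is therefore at most $K\sqrt s$. Hence the interval is $[T_2,\infty)$, the weights converge, and $\|\beta(t)-\beta^\sigma\|_\infty\le K\sqrt s\le s^{1/3}$ throughout. Finally, $G$ converges and $\varphi(G)$ is integrable, so $G\to0$ and $r\to0$. ∎

## C Proof of Results in Section 3.3.2

### C.1 Proof of Theorem 3.8

Apply the construction (5) to the network of Proposition 3.4(a), taking $R=C2^NT^2$. The numbers in (4) and (5) have $O(d^2\log R)$ bits, so the construction takes polynomial time. The entries differ from $(X_0,y_0)$ by at most $s$, and $\|X-X_0\|_2\le Ks\le s^{1/3}\le2^{-N}$. The solution of (3) is an $\omega$-trajectory and $T_2<1$, so Proposition 3.7 gives the second property. ∎

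### C.2 Proof of Theorem 3.9

(a) The loss is non-increasing, so $G=\|X^\top r\|_\infty$ satisfies $\|r\|_2/B^2\le G\le B^2$. Therefore,
$$L'\le-\frac{2G^2}{G+\varepsilon}\le-\frac{\|r\|_2^2}{B^6},$$
and $\|r(t)\|_2\le Be^{-t/B^6}$. Since $\|\beta'\|_2\le2B^2\|r\|_2$, the limit exists, and $\|\beta(\bar t)-\beta^\infty\|_2\le1/(2B)$ at an integer time $\bar t=B^{O(1)}$.

We run $\beta_{k+1}=\beta_k+2\eta\varphi(X^\top(y-X\beta_k))$ up to time $\bar t$, rounding each coordinate to accuracy $\eta^2$. The derivative $\beta'$ is $B^{O(1)}$-Lipschitz in time. Hence both the rounded iterates and the exact values $\beta(k\eta)$ satisfy this recursion with an error of at most $\eta^2B^{O(1)}$ per step.

The induced map on residuals is $r\mapsto r-2\eta X\varphi(X^\top r)$. Its Jacobian is $I_N-2\eta X\operatorname{diag}(\varphi')X^\top$, where $0\le\varphi'\le1/\varepsilon$. For $\eta\le B^{-3}$, this symmetric matrix has spectrum in $[-1,1]$, so the map is nonexpansive. The two residual sequences thus differ by at most $(\bar t/\eta)\,\eta^2B^{O(1)}=\eta B^{O(1)}$. Summing the recursion gives a bound of the same form for the two sequences of parameters.

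A step $\eta=B^{-O(1)}$ therefore achieves accuracy $1/B$, using $B^{O(1)}$ iterations and $O(\log B)$ bits per stored coordinate. For a rational input of full row rank, Cramer's rule shows that we can take $\log B=\operatorname{poly}(|I|)$. Thus LIMIT is in PSPACE, and it is PSPACE-hard by Theorem 3.8.

(b) After removing repeated clauses, $m=O(n^3)$. Fix $k$ and apply (5) to the network of Proposition 3.4(b), with $R=2^{O(n)}$ and $d=O(k)$. Set $\varepsilon=\varepsilon_0$. By (4),
$$|I|\le2^{2n/k}\operatorname{poly}(n),\qquad1/\varepsilon\le2^{C_1k^2n},$$
where $C_1$ depends only on $H$ and $\alpha$. The input satisfies the stated norm bounds and is constructed in time $2^{O(n/k)}\operatorname{poly}(n)$. By Proposition 3.7, it satisfies the promise of LIMIT, and its answer determines whether $\chi$ is satisfiable.

An algorithm with the stated running time would therefore decide satisfiability in time $2^{O(pn/k)+C_1\vartheta k^2n}\operatorname{poly}(n)$. Choosing $k$ large and then $\vartheta$ small makes the exponent less than $c_0n$, which contradicts ETH. ∎

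### C.3 Proof of Corollary 3.10

Take the input of Theorem 3.8 with $\varepsilon=\varepsilon_0$, and write $p=p(|I|)$. The last coordinate of any $2^{-p}$-approximate minimizer has sign $\sigma$, so it suffices to find one.

Every point of the rational polytope $\mathcal P$ is a convex combination of at most $D+1$ vertices, and these have polynomial bit length. Rounding the coefficients shows that the points of $\mathcal P$ of some polynomial bit length form a $2^{-2p-2}$-net. Binary search with an NP oracle finds a point of this net that minimizes the value of $\mathcal R_I$ computed to accuracy $2^{-p-2}$. Its true value is within $3\cdot2^{-p-2}$ of the minimum. Hence $\mathrm{PSPACE}\subseteq\mathrm P^{\mathrm{NP}}$, and the reverse inclusion always holds.

If $\mathcal R_I$ is convex, no oracle is needed. The ellipsoid method minimizes a convex Lipschitz function over a rational polytope, from approximate evaluations, in time polynomial in the input length and the logarithms of the Lipschitz constant and inverse accuracy (Grötschel et al., 1988). ∎

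### C.4 Proof of Corollary 3.11

(a) We show that the piecewise linear path with $w(k\eta)=w_k$ is an $\omega$-trajectory, so that Proposition 3.7 applies. All norms are $\ell_\infty$ norms, and we consider only the path before $\|w\|$ reaches $\alpha+3$. The absolute row and column sums of $X$ and the entries of $y$ are at most $3$. Hence $\nabla L$ is bounded by $C$ and is $C$-Lipschitz on this box.

Choose $\rho\in(0,1)$ with $\rho\ge\rho_1,\rho_2$, and let $\lambda=\rho^{-1/4}>1$. In both $\hat m_k$ and $\hat v_k$, the weights sum to one and the weight of index $j$ is at most $\rho^{k-j}$.

We claim that $\|g_j\|\le\lambda^{k-j}\|g_k\|$ for all $j\le k$. This is trivial for $k=0$. If it holds for $k$, then $\|\hat m_k\|\le C\|g_k\|$. Since $\eta/\varepsilon\le\varepsilon^2$, the gradient $g$ at any point of the next segment satisfies
$$\|g-g_k\|\le C\varepsilon^2\|g_k\|.\tag{14}$$
For small $\varepsilon_0$, this gives $\|g_k\|\le\lambda\|g_{k+1}\|$ and completes the induction.

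Summing (14) gives $\|g_j-g_k\|\le C\varepsilon^2(k-j)\lambda^{k-j}\|g_k\|$. The series $\sum_i\rho^i(i\lambda^i)^2$ converges. The triangle inequality in the weighted $\ell_1$ and $\ell_2$ norms, together with (14), therefore yields
$$\|\hat m_k-g\|+\big\|\sqrt{\hat v_k}-|g|\big\|\le C\varepsilon^2\|g\|$$
along the segment. Consequently,
$$\Big\|\frac{\hat m_k}{\sqrt{\hat v_k}+\varepsilon}-\varphi(g)\Big\|\le\frac{\|\hat m_k-g\|+\big\|\sqrt{\hat v_k}-|g|\big\|}{\varepsilon}\le C\varepsilon\|g\|\le C\varepsilon\|\varphi(g)\|,$$
where the last step uses $\|g\|\le C$. Since $\varepsilon\le\omega^2$, the right-hand side is at most $\omega\|\varphi(g)\|$.

(b) Take the data of (a) with $H=1$. By symmetry, ADAM on $w$ with step $\eta'$ induces ADAM on $\beta$, started from zero, with step $2\eta'$.

Now run ADAM with the fixed constants $\eta,\varepsilon$ on the data $(\varepsilon_0^3X,\ \varepsilon_0^{-5}y)$, and write its iterates as $\varepsilon_0^{-8}\beta_k$. Its gradients equal $\varepsilon_0^{-2}X^\top(X\beta_k-y)$. Thus $\beta_k$ is the sequence in (a) for the stability constant $\varepsilon'=\varepsilon\varepsilon_0^2$ and the step $\eta'=\eta\varepsilon_0^8/2$.

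If $C_0$ is large enough in terms of the fixed hyperparameters, then $\varepsilon'\le\varepsilon_0$ and $\eta'\le(\varepsilon')^3$. By (a), the iterates converge to an interpolating solution whose last coordinate has sign $\sigma$. Rescaling does not change the condition number, which is at most $1.01$ by Theorem 3.8. ∎
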